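# WHAT ONE INDEX CAN SERVE: FOLDING UP TO CALIBRATION IN TWO-TOWER RETRIEVAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A user-side transfer coefficient can be folded into a two-tower query, and since an index only has to order items, its scores can be calibrated afterwards by any increasing map. We ask how much dimension this free map saves. When base vectors are unrestricted and no two base queries are parallel, it saves none. At every tolerance, the smallest index that orders correctly has exactly the dimension of the smallest folded index. When logits are bounded, a rule that combines a base logit with a residual is either a polynomial up to calibration or needs one coordinate per user. In particular, the rare-event Bayes ranking under a hidden transfer coefficient can be served in bounded dimension if and only if the coefficient is Gaussian. With bounded logits and a tolerance $\epsilon$, calibration can help. For a hard gate on the residual, with towers of dimension $d$ and base logits in $[-R,R]$, the exponent of $d$ in the optimal dimension is $\Theta(\epsilon^{-1}\min\{1,R/\log(1/\epsilon)\})$, against $(0.2801\ldots+o(1))/\epsilon$ for reproducing the scores. All lower bounds hold on finite catalogs against arbitrary encoders.

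## 1 INTRODUCTION

A retrieval system for a rare action often combines a target logit $b$ with a residual $r$ learned from abundant feedback. Both are inner products, and their combination must be served by an inner-product index. GSRT (Anonymous, 2027) serves $b+\lambda(u)r$ by folding the user-side coefficient into the query. That paper also observes that retrieval depends only on the order of the scores, and it states without proof that cross-feature gates and its own sampling correction cannot be folded.

The observation puts the statement in doubt. A rule need not be an inner product to be servable, since it is enough that some increasing function of it is one, and that function may differ between users. If all users share the base score, then $b(i)+\log(q_u^\top p_i)$ can have full rank, yet its exponential is the inner product of $q_u$ with $e^{b(i)}p_i$. This paper asks which transfer rules can be folded up to calibration, and in what dimension. Our main contributions are:

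- **Ordering is as hard as scoring.** Over a personalized base, one linear map turns every index that orders a suitable catalog into an index of the same dimension that approximates the scores. The optimal dimension is therefore an approximate rank, with no loss in dimension or tolerance (Section 3.2).
- **The servable rules.** On bounded logits, a rule is a polynomial up to calibration or needs one coordinate per user (Section 3.3). Under a hidden coefficient this singles out the Gaussian law (Section 4.1).
- **The value of calibration.** Within a tolerance, the exponent of the optimal dimension is a polynomial degree (Section 3.4). For the hard gate on a fixed range of logits, calibration lowers it by a factor $\Theta(\log(1/\epsilon))$ (Section 4.2).

## 2 Related Work

**Dimension of retrieval embeddings.** Weller et al. (2025) and Rozonoyer et al. (2026) bound the dimension needed to realize many top sets or all rankings. Jayaram (2026) and Jayaram et al. (2026) prove lower bounds for approximating multi-vector scores, and the former also uses an increasing transformation to obtain a smaller order-preserving embedding. The closest work is Agarwal et al. (2026). They prove an ordering lower bound for a particular family through sign-rank, and they show that Jayaram's instance is hard to score but easy to order. Theorem 3.1 gives a general reduction from scoring to ordering, valid for every score matrix once a base tower is added.

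**Rank under monotone maps.** Our index dimension at zero tolerance is, apart from ties, the monotone rank. Lienkaemper (2023) bounds it through VC dimension, oriented matroids and sign-rank. Bogomolnaia & Laslier (2007) obtain high dimension from cyclic preferences, and our anchor items play a similar role. These methods give lower bounds, whereas Corollary 3.2 is an exact formula.

**Tools.** Smoothing by a wide random shift follows an idea of Pomatto et al. (2020) on stochastic dominance. Eliminating ridge functions by differentiation is classical (Diaconis & Shahshahani, 1984). Lemma B.2 is a form of the pattern matrix method (Sherstov, 2011) with the symmetrization of Minsky & Papert (1969). The logarithm in Theorem 4.2 comes from approximation with the weight $e^{-|x|}$ (Freud et al., 1978; Nevai & Totik, 1986; Lubinsky, 2006), and we prove the estimates we need.

## 3 Method and Theory

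### 3.1 Problem

User $u\in\{1,\dots,n\}$ has a base query $x_u$ and a consumption query $y_u$, and an item has vectors $v$ and $w$, all in $\mathbb R^d$ (Appendix A lists the notation). The base logit is $b=x_u^\top v$, the residual is $r=y_u^\top w$, and $S_u$ denotes the score to be served. We write $\operatorname{osc}$ for supremum minus infimum.

A function $\psi$ on items *$\epsilon$-orders* $S$ if

$$S(i)>S(j)+\epsilon\quad\Longrightarrow\quad\psi(i)>\psi(j),\tag{1}$$

and it does so *weakly* if the conclusion holds with $\ge$. An *index of dimension $D$* on a finite catalog is any family $\psi_u(i)=q_u^\top p_i$ with $q_u,p_i\in\mathbb R^D$. It *$\epsilon$-serves* the scores if each $\psi_u$ $\epsilon$-orders $S_u$. Equivalently, whichever items are currently available, the top item returned is within $\epsilon$ of the best. The vectors may depend on the whole instance, and we assume no continuity, norm bound or margin.

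### 3.2 Ordering Is as Hard as Scoring

Suppose the score is the base logit plus an arbitrary correction. Write $j+z$ for item $j$ with its base vector moved by $z$ and its correction unchanged, so that $S_u(j+z)=S_u(j)+x_u^\top z$.

**Theorem 3.1** (Linearization). *Let the $x_u$ be unit vectors with $|x_u^\top x_{u'}|\le1-\gamma$ for $u\ne u'$, where $0<\gamma\le1$. Let $J$ be a finite set of items with arbitrary scores $|S_u(j)|\le B$, let $0<\delta\le B$, and put*

$$k=d+\lceil\log_{3/2}(24nB^2/\delta^2)\rceil,\qquad R=1000\,kB^2/(\gamma\delta).$$

*There are a catalog $\mathcal C$ of $O(n|J|R/\delta)$ items $j+z$ with $\|z\|\le2R$ and a linear map $L:\mathbb R^{\mathcal C}\to\mathbb R^J$ with the following property. For every $u$, every $\epsilon\in[0,B]$ and every $\psi$ that $\epsilon$-orders $S_u$ on $\mathcal C$, some $s>0$ satisfies*

$$\operatorname{osc}_J\big(L\psi/s-S_u\big)\le\epsilon+\delta.\tag{2}$$

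The same map works for every user and every index. Applying it to each coordinate of the item vectors and rescaling the queries gives an index of the same dimension whose values match the scores within $(\epsilon+\delta)/2$, up to a per-user offset.

The map has two parts. Averaging over shifts linearizes any calibration curve that varies slowly. A curve that grows too fast for this is dominated by the user's best and worst items, which then act as a private coordinate for that user.

**Corollary 3.2** (Folding is optimal). *Let the rows $x_u$ of $X$ be nonzero and pairwise nonparallel. Let $A\in\mathbb R^{n\times T}$ be any matrix of corrections over a finite set $T$ of item types, and let $S_u(v,t)=x_u^\top v+A_u(t)$. For every $\epsilon\ge0$, the least $D$ such that every finite catalog in $\mathbb R^d\times T$ can be $\epsilon$-served in dimension $D$ is*

$$\min\big\{\operatorname{rank}\,[X\;\;G]\ :\ \operatorname{osc}(G_u-A_u)\le\epsilon\text{ for all }u\big\}.\tag{3}$$

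The minimum is attained by the folded score $x_u^\top v+G_u(t)$. Thus every approximate-rank lower bound for a correction becomes a lower bound for ranking. The example in the introduction shows that the condition on the base queries cannot be dropped.

### 3.3 The Servable Rules

Theorem 3.1 uses base logits much larger than the correction. The next result needs neither large logits nor additivity. A *rule* is a continuous $F:[-1,1]^2\to\mathbb R$ that is strictly increasing in $b$, and it scores an item by $F(b,r)$. Call $F$ *servable* if some polynomial $0$-orders it. On the open square, such a polynomial is a strictly increasing function of $F$.

**Theorem 3.3** (Dichotomy). *(a) If a polynomial of degree $m$ $0$-orders $F$, then dimension $\binom{2d+m}{m}$ $0$-serves all users and catalogs with logits in the square.*

*(b) If $F$ is not servable, take any $n$ users with unit queries such that the $x_u$ are pairwise nonparallel and so are the $y_u$. There are $\epsilon>0$ and a finite catalog with $\|v\|,\|w\|\le1$ on which every $\epsilon$-serving index has dimension at least $n$.*

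*(c) The rule $b+f(r)$ is servable if and only if $f$ is a polynomial.*

Dimension $n$ always suffices, so the bound in (b) is the largest possible. It applies already when $d=2$.

### 3.4 The Dimension at a Given Tolerance

Fix a continuous $f$ on $[-1,1]$ and $\epsilon>0$. Let $D_f(d,\epsilon,R)$ be the least dimension that $\epsilon$-serves $b+f(r)$ on every finite instance with $|b|\le R$ and $|r|\le1$. We compare it with two degrees:

- The *scoring degree* $m_f(\epsilon)$ is the least degree of a polynomial $p$ with $\operatorname{osc}_{[-1,1]}(f-p)\le\epsilon$.
- The *ordering degree* $m_f(\epsilon,R)$ is the least total degree of a polynomial in $(b,r)$ that $\epsilon$-orders $b+f(r)$ on $[-R,R]\times[-1,1]$.

**Theorem 3.4** (Exponent). *As $d\to\infty$, with constants depending on $f$, $\epsilon$ and $R$:*

*(a) If $m_f(\epsilon)\ge1$, then $D_f(d,\epsilon,\infty)=\Theta(d^{\,m_f(\epsilon)})$.*

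*(b) If $4\epsilon\le R<\infty$, then $D_f(d,\epsilon,R)$ is $\Omega(d^{\,m_f(\epsilon,R-3\epsilon)})$ and $O(d^{\,m_f(\epsilon,R)})$.*

The proof of (a) also shows that matching the scores with an error of oscillation at most $\epsilon$ costs $\Theta(d^{\,m_f(\epsilon)})$ for every $R$. The gap between the two degrees therefore measures what calibration saves.

## 4 Applications

### 4.1 A Hidden Coefficient

When the variable that governs transfer is hidden, the Bayes probability in GSRT's model is $F_c(b,r)=\mathbb E\,\sigma(c+b+\alpha r)$, with intercept $c$ and a random coefficient $\alpha$. Assume that $K(r)=\log\mathbb Ee^{\alpha r}$ is finite for all $r$. For rare events, $e^{-c}F_c\to e^{b+K(r)}$ as $c\to-\infty$.

**Corollary 4.1** (Gaussian characterization). *The rare-event rule $b+K(r)$ is servable if and only if $\alpha$ is Gaussian, possibly constant. At a finite intercept, $F_c$ is servable if and only if $\alpha$ is constant.*

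A Gaussian coefficient gives a quadratic $K$, which folds in dimension $2d+\binom{d+1}{2}$. Two hidden groups with different coefficients already need one coordinate per user. Moreover, by Theorem 3.4(a), any fixed tolerance below that of the best constant coefficient, $\min_\lambda\operatorname{osc}(K-\lambda r)$, costs dimension $\Omega(d^2)$ over an unrestricted base.

### 4.2 The Hard Gate

The simplest cross-feature controller transfers only when the residual is positive. Its score is $b+r_+$, where $r_+=\max(r,0)$.

**Theorem 4.2** (Logarithmic saving). *Let $f(r)=r_+$. For all sufficiently small $\epsilon$ and all $R\ge1/2$, with absolute constants,*

$$m_f(\epsilon,R)=\Theta\!\left(\frac1\epsilon\min\Big\{1,\frac R{\log(1/\epsilon)}\Big\}\right).\tag{4}$$

*In contrast, $m_f(\epsilon)=(\beta+o(1))/\epsilon$, where $\beta=0.2801\ldots$ is Bernstein's constant.*

By Theorem 3.4(b), Eq. (4) gives the exponent of $d$ for every $R\ge1$. Ordering is thus strictly cheaper than scoring on a fixed range of logits, and the saving in the exponent falls to at most a constant factor once $R$ reaches $\log(1/\epsilon)$. This also shows that Corollary 3.2 fails when the base range is held fixed.

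### 4.3 The Retention Correction

With hard and easy negatives retained at positive rates $\rho_H\ne\rho_E$, GSRT's sampling correction is $f(r)=\log(\rho_E+(\rho_H-\rho_E)\sigma(r+c))$. It is analytic, bounded and nonconstant on $\mathbb R$, so it is not a polynomial on any interval. Theorem 3.3 confirms that it cannot be folded in bounded dimension, even with new encoders and per-user calibration. Since it is analytic, dimension $d^{O(\log(1/\epsilon))}$ serves it within $\epsilon$. The broader claim about cross features needs an exception, because a gate that is polynomial in $r$ is servable.

## 5 Conclusion

Separating ordering from calibration does not enlarge the class of additive rules that an index serves exactly. Over an unrestricted personalized base it saves no dimension at any tolerance. It can help on bounded logits, where the saving for the hard gate is a logarithm in the exponent. These bounds concern worst-case catalogs and an order that must hold on every subset of items. They do not determine the dimension needed for one fixed quota or for average recall, and Theorem 3.4(b) leaves a gap of $3\epsilon$ in the range.

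## AI USE AND REPRODUCIBILITY STATEMENT

This paper was produced by an AI system. It reports no experiments. All proofs appear in Appendix B and have not been machine-checked.

## A NOTATION

| Symbol | Meaning |
|---|---|
| $x_u,y_u;\ v,w$ | base and consumption queries; item vectors |
| $b,r,\sigma$ | base logit, residual, logistic function |
| $S_u,\psi_u$ | score to be served, index score |
| $n,d,D$ | number of users, tower dimension, index dimension |
| $\epsilon,R$ | tolerance, range of the base |
| $m_f(\epsilon),\ m_f(\epsilon,R)$ | scoring degree, ordering degree |

Other symbols are local to the proof in which they appear.

## B PROOFS AND DERIVATIONS

### B.1 Proof of Theorem 3.1 (Linearization)

Rescale so that $B=1$, and note that $\gamma R\ge1000$.

**Step 1 (catalog and map).** Let $Z^0$ have density proportional to $(1-\|z\|^2/R^2)^{k-(d-1)/2}$ on the open ball of radius $R$. Its projection on any unit vector has density $g(t)\propto(1-t^2/R^2)_+^k$, with distribution function $\Phi$. Put $h=\delta/8$. The $O(nR/\delta)$ indicators $\mathbf 1\{x_u^\top z\ge t\}$, $t\in h\mathbb Z\cap[-R,R]$, form a vector with finitely many values. By Carathéodory's theorem, some $Z$ supported on $O(nR/\delta)$ points of the ball gives them the same means as $Z^0$. Rounding to the grid, for all real $t$,

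$$\Phi(-t-h)\le\Pr(x_u^\top Z>t)\le\Pr(x_u^\top Z\ge t)\le\Phi(-t+h).\tag{5}$$

Fix $j_0\in J$. The catalog consists of all $j+z$ with $j\in J$ and $z$ in the support of $Z$, together with the *anchors* $a_u^\pm=j_0\pm(R+4)x_u$. With $g_1=g((1-3\gamma/4)R)$ and $\kappa=\delta g_1/(4n)$, define

$$(L\psi)(j)=\mathbb E\,\psi(j+Z)+\kappa\sum_{u'}S_{u'}(j)\big(\psi(a_{u'}^+)-\psi(a_{u'}^-)\big).$$

Fix $u$. The user's own anchors have $\pm S_u(a_u^\pm)\ge R+3$. The other anchors have $|S_u|\le(1-\gamma)R+5$, and all remaining items have $|S_u|\le R+1$. Hence $a_u^+$ and $a_u^-$ are the unique maximizer and minimizer of $\psi$.

**Step 2 (reduction to retrieved sets).** Call $\chi\in\mathbb R^J$ *good* if $\operatorname{osc}(\chi-sS_u)\le(\epsilon+\delta)s$ for some $s>0$. Good vectors are closed under positive combinations and under adding constants, and $L$ maps constants to constants. Since $\psi$ is a constant plus a positive combination of the indicators of its nonempty proper upper level sets $E$, it suffices to show that each $L\mathbf 1_E$ is good.

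Let $\tau=\min_ES_u$. By Eq. (1), $\{S_u>\tau+\epsilon\}\subseteq E\subseteq\{S_u\ge\tau\}$. Also $a_u^+\in E$ and $a_u^-\notin E$. Therefore

$$L\mathbf 1_E=\kappa S_u+\chi+\nu,\qquad\chi(j)=\Pr(j+Z\in E),$$

where $\nu$ collects the other users' anchors. We have $\operatorname{osc}\nu\le2\kappa n=\delta g_1/2$. If $|\tau|>(1-3\gamma/4)R$, those anchors are all inside $E$ or all outside it, so $\nu=0$. By Eq. (5) and the continuity of $\Phi$,

$$\chi(j)=\Phi(-\tau+S_u(j)+\eta_j)\quad\text{for some }\eta_j\in[-\epsilon-h,\,h].$$

All these arguments of $\Phi$ lie in $I=[-\tau-3,-\tau+3]$.

**Step 3 (central thresholds).** Suppose $|\tau|\le(1-\gamma/4)R$. On $I$,

$$|(\log g)'(t)|\le\frac k{R-|t|}\le\frac{8k}{\gamma R}=\frac{8\delta}{1000},$$

so $|g(t)/g(\tau)-1|\le\delta/24$. Thus $\chi(j)$ is within $g(\tau)\delta/8$ of $\Phi(-\tau)+g(\tau)(S_u(j)+\eta_j)$, and

$$\operatorname{osc}(\chi-g(\tau)S_u)\le g(\tau)(\epsilon+\delta/2).$$

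Either $\nu=0$ or $g_1\le g(\tau)$, so $\operatorname{osc}\nu\le\delta g(\tau)/2$. Hence $L\mathbf 1_E$ is good with $s=\kappa+g(\tau)$.

**Step 4 (extreme thresholds).** Suppose $|\tau|>(1-\gamma/4)R$, so that $\nu=0$. Put $a=3\gamma/8$. On $I$ we have $|t|\ge(1-a)R$, and hence

$$\frac{g(t)}{g_1}\le\Big(\frac{2-a}{4(1-a)}\Big)^k\le(2/3)^k\le\frac{\delta^2}{24n}.$$

Then $\operatorname{osc}\chi\le6g_1\delta^2/(24n)=\delta\kappa$, and $L\mathbf 1_E$ is good with $s=\kappa$. □

### B.2 Proof of Corollary 3.2 (Folding Is Optimal)

If $G$ is feasible in Eq. (3), the scores $x_u^\top v+G_u(t)$ satisfy Eq. (1) and have rank at most $\operatorname{rank}[X\;G]$.

Conversely, suppose dimension $D$ suffices on every finite catalog. Fix $t_0\in T$ and an integer $N$. Let $J$ consist of the items $(0,t)$, $t\in T$, and $(Ne_l,t_0)$, where $e_1,\dots,e_d$ is the standard basis. Divide user $u$'s scores and tolerance by $\|x_u\|$, and apply Theorem 3.1 with $B$ large and $\delta$ small. This is allowed because its catalog and map do not depend on the tolerance. We obtain a matrix $M$ of rank at most $D$ with $\operatorname{osc}_J(M_u-S_u)\le\epsilon+1/N$.

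Subtract column $(0,t_0)$ from every column, and divide the columns $(Ne_l,t_0)$ by $N$. As $N\to\infty$ the latter converge to $X$. The others stay bounded, and along a subsequence they converge to a feasible $G$. Matrices of rank at most $D$ form a closed set, so $\operatorname{rank}[X\;G]\le D$. □

### B.3 Proof of Theorem 3.3 (Dichotomy)

**Lemma B.1** (Envelope). *If $\epsilon>0$ and $\psi$, with values in $[0,1]$, weakly $\epsilon$-orders $S$, then some nondecreasing $\phi:\mathbb R\to[0,1]$ satisfies $\phi(S)\le\psi\le\phi(S+2\epsilon)$.*

*Proof.* Take $\phi(z)=\inf\{\psi(j):S(j)\ge z\}$, with $\inf\emptyset=1$. □

Part (a) follows by using the monomials of degree at most $m$ in $(v,w)$ as item coordinates. For (b), suppose that dimension $n-1$ suffices for every finite catalog and every $\epsilon>0$. We show that $F$ is servable.

**Step 1 (a limiting relation).** Let $\mathcal K$ be the product of the two unit balls and $\mathcal C_k$ a finite $1/k$-net of it. An index of dimension $n-1$ that $1/k$-serves $\mathcal C_k$ has linearly dependent rows. Multiplying the rows by nonnegative scalars and shifting them gives

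$$\sum_u\varsigma_u\psi_u^k=c_k\quad\text{on }\mathcal C_k,\tag{6}$$

where $\varsigma_u=\pm1$, each $\psi_u^k$ has values in $[0,1]$ and weakly $1/k$-orders $S_u$, and one of them has oscillation $1$. Pass to a subsequence on which the signs are fixed, that user is $u=1$, and $c_k\to c$. By Helly's selection theorem we may also assume that the envelopes converge pointwise to nondecreasing functions $\phi_u$.

If $i_k\in\mathcal C_k$ tends to $i$ and $\phi_u$ is continuous at $S_u(i)$, then $\psi_u^k(i_k)\to\phi_u(S_u(i))$. Each $\phi_u$ has countably many jumps, and the level sets of $S_u$ are null because $F$ is strictly increasing in $b$. Hence

$$\sum_u\varsigma_u(\phi_u\circ F)(x_u^\top v,\,y_u^\top w)=c\quad\text{almost everywhere on }\mathcal K.\tag{7}$$

**Step 2 (the relation is nontrivial).** Let $i_k^+$ maximize and $i_k^-$ minimize $\psi_1^k$, and pass to limits $i^\pm$. Row $1$ was multiplied by a positive scalar, so Eq. (1) shows that $i^\pm$ maximize and minimize $S_1$ on $\mathcal K$. Their base vectors are therefore $\pm x_1$. For $u\ne1$ we have $|x_u^\top x_1|<1$, so $S_u(i^\pm)$ lie in the open interval $I=(\min F,\max F)$.

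If every $\phi_u$ with $u\ne1$ were constant on $I$, subtracting Eq. (6) at $i_k^-$ from Eq. (6) at $i_k^+$ would give $1=0$ in the limit. So some $\phi_u$ is nonconstant on $I$. Fix that $u$.

**Step 3 (elimination).** For each $u'\ne u$, choose either a direction $(\xi,0)$ with $x_{u'}^\top\xi=0$ and $x_u^\top\xi=1$, or a direction $(0,\zeta)$ with $y_{u'}^\top\zeta=0$ and $y_u^\top\zeta=1$. Differentiating Eq. (7) as a distribution along these $n-1$ directions removes every term but that of $u$. All choices are allowed, so every partial derivative of $\phi_u\circ F$ of order $n-1$ vanishes on the open square. Thus $\phi_u\circ F$ equals a polynomial $P$ almost everywhere, and $P$ is nonconstant by Step 2.

By continuity, $F(p)<F(p')$ implies $P(p)\le P(p')$. Equality would make $P$ constant on the nonempty relatively open set $\{F(p)<F<F(p')\}$. So $P$ $0$-orders $F$, which proves (b).

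**Step 4 (additive rules).** Let $P$ $0$-order a rule $F$, and let $F(p)=F(p')$ at interior points. Moving either point slightly upward in $b$ and taking limits shows that $P(p)=P(p')$. For $F=b+f(r)$, an interior $r_0$ and $r$ near $r_0$, this gives the identity

$$P(b,r)=P(b+f(r)-f(r_0),\,r_0)$$

of polynomials in $b$. Write $P=\sum_ja_j(r)b^j$, and let $m\ge1$ be the degree of $P(\cdot,r_0)$. Comparing coefficients gives

$$a_{m-1}(r)=a_{m-1}(r_0)+m\,a_m(r_0)\big(f(r)-f(r_0)\big).$$

So $f$ is locally a polynomial, and hence a polynomial. The converse in (c) is immediate. □

### B.4 Proof of Theorem 3.4 (Exponent)

Both upper bounds follow by expanding a polynomial into monomials of $(v,w)$.

For the lower bounds, fix a large $s$ and let $N=\lfloor d/(2s)\rfloor$. Let $\omega$ be uniform on the $2s\times N$ sign matrices. There are $n=N^{2s}$ users, one for each way to pick an entry from every row. Let $\theta_u(\omega)$ and $r_u(\omega)$ be the means of the first $s$ and the last $s$ picked entries. Both are inner products in dimension $sN$, with values in $\Gamma_s=\{-1,-1+2/s,\dots,1\}$. For a function $\psi_u$ of $\omega$, write $\bar\psi_u=\mathbb E[\psi_u\mid\theta_u,r_u]$, a function on $\Gamma_s^2$.

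**Lemma B.2** (Low rank gives low degree). *If the $\psi_u$ span at most $D$ dimensions and $k\ge0$, then for at least 90% of the users some polynomial $P_u$ of degree at most $k$ satisfies*

$$\max_{\Gamma_s^2}|\bar\psi_u-P_u|\le2^s\sqrt{10(D+1)/N^{k+1}}\;\operatorname{osc}\psi_u.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the span of the $\psi_u$ and the constants. Let $\Pi_u$ project onto the multilinear monomials of degree above $k$ in the entries picked by $u$. A given monomial belongs to at most a fraction $N^{-k-1}$ of the users. So the average of $\operatorname{tr}(\Pi\Pi_u\Pi)$ is at most $(D+1)/N^{k+1}$, and for 90% of the users this trace is at most ten times that bound. Since $\Pi_u$ removes constants,

$$\|\Pi_u\psi_u\|_2^2\le\operatorname{tr}(\Pi\Pi_u\Pi)\,(\operatorname{osc}\psi_u)^2.$$

The conditional mean of $\psi_u$ given the picked entries is $\Pi_u\psi_u$ plus a polynomial of degree at most $k$ in them. Conditioning further on $(\theta_u,r_u)$ symmetrizes that polynomial into one of degree at most $k$ in $(\theta_u,r_u)$, and does not increase the $L^2$ error. Each point of $\Gamma_s^2$ has probability at least $4^{-s}$, which gives the maximum bound. □

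**Proof of (a).** Let $m=m_f(\epsilon)$, and suppose $D=o(d^m)$ along a subsequence. Give the users pairwise nonparallel base queries and the corrections $A_u(\omega)=f(r_u(\omega))$. Corollary 3.2 yields $G$ of rank at most $D$ with $\operatorname{osc}(G_u-A_u)\le\epsilon$. Apply Lemma B.2 to $G$ with $k=m-1$ and set $\theta=1$. This gives a polynomial $p$ of degree below $m$ with $\operatorname{osc}_{\Gamma_s}(p-f)\le\epsilon+o(1)$.

After normalizing $p(1)=0$, interpolation at $m$ well-separated grid points bounds the coefficients uniformly. Letting $N\to\infty$ and then $s\to\infty$ along subsequences gives $\operatorname{osc}_{[-1,1]}(p-f)\le\epsilon$, contradicting the definition of $m$. □

**Proof of (b).** Let $m=m_f(\epsilon,R-3\epsilon)\ge1$, and suppose $D=o(d^m)$ along a subsequence. Shift $f$ so that $\max f=-\min f=H$. Put

$$\rho_0=\epsilon/4,\qquad\rho_1=R-5\epsilon/4,\qquad\rho_2=R-5\epsilon/2.$$

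Take $s\ge m$ so large that $f$ comes within $\epsilon/8$ of both extremes on $\Gamma_s$, and that at least $3m+1$ grid values satisfy $\rho_1|\theta|\le\rho_0$.

**Step 1 (instance).** Layer $l\in\{1,2\}$ has one item for each $\omega$, with $b=\rho_l\theta_u(\omega)$ and $r=r_u(\omega)$. Append to the base queries unit vectors $\xi_u$ with $|\xi_u^\top\xi_{u'}|\le\rho_0/R$ for $u\ne u'$. Random signs supply these in $O(\log n)$ coordinates, so the towers fit in $\mathbb R^d$ for large $d$. Layer items vanish in the new coordinates.

The anchors $a_u^\pm$ have base vector $\pm R\xi_u$ in the new coordinates and zero elsewhere. Their consumption vectors are constant, equal to a maximizer of $f$ for $a_u^+$ and a minimizer for $a_u^-$. Thus $S_u(a_u^\pm)=\pm(R+H)$. Call an item *inner* for $u$ if $|S_u|\le H+\rho_0$. All anchors of other users are inner.

**Step 2 (a crude bound).** Take an $\epsilon$-serving index of dimension $D$, and let $\Delta_u$ be the oscillation of $\psi_u$ on inner items. At most $D$ users satisfy $\psi_u(a_u^+)-\psi_u(a_u^-)>D\Delta_u$. Otherwise $D+1$ of them would make the matrix $\big(\psi_u(a_{u'}^+)-\psi_u(a_{u'}^-)\big)$ strictly diagonally dominant, and so of rank $D+1$.

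For each remaining user $\Delta_u>0$, and we normalize $\psi_u$ to have minimum $0$ and maximum $1$ on inner items. By Eq. (1), its values on layer 1 lie between its values at $a_u^\pm$, so its oscillation there is at most $D$.

**Step 3 (a constant bound).** Apply Lemma B.2 on layer 1 with $k=3m$. The error is $O(\sqrt{D^3/N^{3m+1}})=o(1)$. Cells with $\rho_1|\theta|\le\rho_0$ consist of inner items, so $P_u$ is bounded on a $(3m+1)\times(3m+1)$ subgrid. By Lagrange interpolation, $|\bar\psi_u|\le C$ on all of layer 1, with $C$ independent of $N$.

The highest cell of layer 1 has score at least $\rho_1+H-\epsilon/8$, which exceeds every score of layer 2 by more than $\epsilon$. The lowest cell behaves symmetrically. Hence $|\psi_u|\le C$ on layer 2.

**Step 4 (a polynomial).** Apply Lemma B.2 on layer 2 with $k=m-1$. The error is $O(\sqrt{(D+1)/N^m})=o(1)$, and for large $N$ some user satisfies Steps 2–4 together. For that user, $\bar\psi_u$ on layer 2 is bounded by $C$ and $\epsilon$-orders $\rho_2\theta+f(r)$. Its oscillation is at least $1$, since $\rho_2-\epsilon/8>\rho_0+\epsilon$ places its extreme cells above and below all inner items.

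Letting $N\to\infty$ gives a nonconstant polynomial of degree below $m$ that weakly $\epsilon$-orders the grid. Normalize it to have zero constant term and unit coefficient norm, and let $s\to\infty$ along a subsequence. The strict premise of Eq. (1) persists at nearby grid points. So the limit is a nonconstant polynomial $P$ that weakly $\epsilon$-orders $b+f(r)$ on $[-\rho_2,\rho_2]\times[-1,1]$.

**Step 5 (strictness).** Let $\tilde P(b,r)=\int_{-\epsilon/2}^{\epsilon/2}P(b+t,r)\,dt$. Suppose $|b|,|b'|\le R-3\epsilon$ and $b+f(r)>b'+f(r')+\epsilon$. Then $P(b+t,r)\ge P(b'+t',r')$ whenever $t,t'\in[-\epsilon/2,\epsilon/2]$ are close enough, so $\tilde P(b,r)\ge\tilde P(b',r')$.

Equality of the integrals would force equality at every $t=t'$, and hence $P(b+t,r)\ge P(b+t',r)$ for all close $t,t'$. Then $P(\cdot,r)$ would be constant. Comparison with the points $(\pm\rho_2,r)$ would make $P$ constant on the open set where the score is within $\rho_2-\epsilon$ of $f(r)$, which is impossible. So $\tilde P$ $\epsilon$-orders the smaller rectangle with degree below $m$, a contradiction. □

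### B.5 Proof of Corollary 4.1 (Gaussian Characterization)

By Theorem 3.3(c), $b+K(r)$ is servable exactly when $K$ is a polynomial on $[-1,1]$. The moment generating function is entire, so the characteristic function of $\alpha$ is then the exponential of a polynomial. Marcinkiewicz (1939) proved that such a polynomial has degree at most two, so $\alpha$ is Gaussian. The converse is immediate.

Now let $P$ $0$-order $F=F_c$. By Step 4 of Appendix B.3, $P$ is constant along the level curves of $F$, so $\partial_bP\,\partial_rF=\partial_rP\,\partial_bF$ on the open square. Fix $r\in(0,1)$. The polynomial $\partial_bP(\cdot,r)$ is nonzero, and both sides are analytic in $b$ on the strip $|\operatorname{Im}b|<\pi/2$. Hence

$$\frac{\partial_rF}{\partial_bF}=\frac{\mathbb E[\alpha\,\sigma'(c+b+\alpha r)]}{\mathbb E[\sigma'(c+b+\alpha r)]}$$

is a rational function of $b\in\mathbb R$. Since $\sigma'(z)\le e^{\pm z}$, dominated convergence gives the limits $K'(r)$ as $b\to-\infty$ and $K'(-r)$ as $b\to+\infty$. A rational function with finite limits has the same limit at both ends. But $K$ is strictly convex unless $\alpha$ is constant, so $\alpha$ is constant. In that case $b+\alpha r$ orders $F$. □

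### B.6 Proof of Theorem 4.2 (Logarithmic Saving)

The best uniform error $E_m$ in approximating $|r|$ on $[-1,1]$ with degree $m$ satisfies $mE_m\to\beta=0.2801\ldots$ (Bernstein, 1914; Varga & Carpenter, 1985). Since $r_+=(r+|r|)/2$, the least oscillation of $r_+-p$ is $E_m$. This gives the scoring degree. The polynomial $b+p(r)$ then gives $m_f(\epsilon,R)=O(1/\epsilon)$.

**Upper bound.** For real $x$ and complex $|t|<1$, expand

$$\Big(\frac{1+t}{1-t}\Big)^{ix/\pi}=\sum_{j\ge0}M_j(x)\,t^j.$$

This is a Meixner–Pollaczek generating function, and $M_j$ is a polynomial of degree at most $j$. The base has argument in $(-\pi/2,\pi/2)$, so Cauchy's estimate gives $|M_j(x)|\le e^{|x|/2}$. At $t=\tanh(\pi\omega/2)$ the left side equals $e^{i\omega x}$.

Let $\kappa$ be a large integer and $|\omega|\le(\log\kappa)/(2\pi)$. Then $1-|t|\ge\kappa^{-1/2}$, so truncation at degree $\kappa$ has error at most $\sqrt\kappa\,e^{-\sqrt\kappa}e^{|x|/2}$. Now $e^{-|x|/2}=\mathbb Ee^{i\omega x}$ for a Cauchy variable $\omega$ of scale $1/2$, which leaves that range with probability at most $2/\log\kappa$. Integrating the truncations over the range and taking real parts gives a polynomial $p$ of degree at most $\kappa$ with

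$$|p(x)-e^{-|x|/2}|\le\frac3{\log\kappa}\,e^{|x|/2}\qquad(x\in\mathbb R).$$

Because $e^{x_+}=1+e^x-e^{x/2}e^{-|x|/2}$,

$$e^{\kappa b}+e^{\kappa(b+r)}-e^{\kappa(b+r/2)}p(\kappa r)=e^{\kappa(b+r_+)}\big(1+O(1/\log\kappa)\big).$$

Each term on the left has modulus at most $2e^{\kappa(b+r_+)}$. The three exponents have modulus at most $Y=\kappa(R+1)$, and on $[-Y,Y]$ the Taylor polynomial of the exponential of degree $\lceil10Y\rceil$ has relative error at most $e^{-Y}$. Substituting it preserves the displayed estimate. The result is a polynomial of degree $O(\kappa R)$ that orders $b+r_+$ within $O(1/(\kappa\log\kappa))$. Take $\kappa$ of order $1/(\epsilon\log(1/\epsilon))$, with a large enough constant.

**Lower bound.** The ordering degree is nondecreasing in $R$, so assume $1/2\le R\le\log(1/\epsilon)$. Let $\eta\le1/40$ be a positive absolute constant chosen below, and put

$$\kappa=\frac\eta{\epsilon\log(1/\epsilon)},\qquad\ell=\frac\epsilon\eta.$$

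Suppose that $P$ has degree $m\le\kappa R/20$ and $\epsilon$-orders $b+r_+$. Normalize its range on the rectangle to $[0,1]$, and let $\phi$ be its envelope from Lemma B.1. We use Chebyshev's bound $|q(t)|\le(2|t|)^m\max_{[-1,1]}|q|$, valid for $\deg q\le m$ and real $|t|\ge1$.

**Step 1 (one variable).** Shrink the rectangle by a factor $32$ about the origin. Chebyshev's bound along lines through the origin shows that $P$ has oscillation at least $64^{-m}/2\ge e^{-5m}$ on the small rectangle. The scores there lie in $[-R/32,3R/32]$, so $\phi(R/4)-\phi(-R/4)\ge e^{-5m}$ for small $\epsilon$.

Let $\Psi(z)=\int_{\mathbb R}\phi(b+z)e^{-\kappa|b|}db$. Then $\Psi'(z)=\int e^{-\kappa|y-z|}d\phi(y)$, so

$$e^{-\kappa|z|}\le\Psi'(z)/\Psi'(0)\le e^{\kappa|z|},\qquad\Psi'(0)\ge e^{-\kappa R/4-5m}\ge e^{-\kappa R/2}.$$

Define a polynomial of degree at most $m$ by

$$g(r)=\frac1{\Psi'(0)}\Big(\int_{-R}^RP(b,r)e^{-\kappa|b|}db-\Psi(0)\Big).$$

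The weight outside $[-R,R]$ has mass $2e^{-\kappa R}/\kappa$, which is at most $\epsilon\Psi'(0)$ for small $\epsilon$. The envelope inequalities therefore give, on $[-1,1]$,

$$r_+e^{-\kappa r_+}-\epsilon\ \le\ g(r)\ \le\ (r_++2\epsilon)\,e^{\kappa(r_++2\epsilon)}.\tag{8}$$

**Step 2 (a complex bound).** By Eq. (8) and Chebyshev's bound, for all real $t$,

$$\log\Big|\frac{g(t)}{t+i\ell}\Big|\le2+\kappa\min(|t|,1)+m\log(2|t|)\,\mathbf 1\{|t|>1\}.$$

The log-modulus of a rational function with no pole in the closed upper half-plane is bounded there by the Poisson integral of its boundary values, as one checks factor by factor. At a point $\zeta$ of the upper half-plane with $|\zeta|\le\ell$, the Poisson kernel has mass one and is at most $2\ell/t^2$ for $|t|\ge2\ell$. Hence

$$\log\Big|\frac{g(\zeta)}{\zeta+i\ell}\Big|\le2+O\big(\kappa\ell\log(1/\ell)\big)+O(m\ell).$$

Both $\kappa\ell\log(1/\ell)$ and $m\ell$ are at most $1$. Since $g$ has real coefficients, $|g|\le C\ell$ on the whole disc $|\zeta|\le\ell$, with $C$ absolute and independent of $\eta$.

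**Step 3 (the kink).** Take $t=20\epsilon\le\ell/2$. Cauchy's estimates on the disc give

$$g(t)+g(-t)-2g(0)\le3Ct^2/\ell=1200\,C\eta\,\epsilon.$$

By Eq. (8) and $\kappa\epsilon\to0$, the left side is at least $(14-o(1))\epsilon$. This is a contradiction once $1200\,C\eta<13$ and $\epsilon$ is small. So $m_f(\epsilon,R)>\kappa R/20$, which completes the proof of Eq. (4). □
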